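\documentclass[preprint, 12pt]{elsarticle}

\usepackage{amssymb, amsmath, amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{prp}{Proposition}

\DeclareMathOperator{\cnf}{\mathsf{CNF}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ol}[1]{\overline{#1}}

\journal{}

\begin{document}

\begin{frontmatter}

\title{On the Number of Short Prime Implicants of $k$-$\cnf$s and of All Prime Implicants of 3-$\cnf$s}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For every $k \ge 3$ and every even $t \le 2n/k$, we determine exactly the maximum number of prime implicants with at most $t$ literals that a $k$-$\cnf$ on $n$ variables can have. For $k = 3$ and $t = 2n/3$ it is $6^{n/3} \approx 1.817^n$. With no restriction on length, we prove the sharp inequality $\sum_T (4/3)^{n - |T|} \le 2^n$ for the prime implicants $T$ of a 3-$\cnf$, and we show that there are at most $1.888^n$ of them.
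\end{abstract}

\end{frontmatter}

\section{Introduction}

The {\it prime implicants} of a Boolean function are the minimal partial assignments that force its value to be 1. They can far outnumber the $2^n$ assignments: some functions of $n$ variables have $\Omega(3^n/n)$ of them \cite{chand}. Let $m(n,k)$ denote the largest number of prime implicants of a $k$-$\cnf$ on $n$ variables. Talebanfard \cite{tal} showed that $m(n,2)$ is essentially $3^{n/3}$, by a reduction to the Moon--Moser theorem on maximal independent sets \cite{mm}. He asked for sharp bounds when $k \ge 3$, and for a method that handles prime implicants and isolated solutions alike. An {\it isolated solution} is a prime implicant that fixes every variable, and for these the answer is known.

\begin{lm}[The Satisfiability Coding Lemma \cite{ppz}]\label{ppzl}
The number of isolated solutions of a $k$-$\cnf$ on $n$ variables is at most $2^{(1 - 1/k)n}$.
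\end{lm}

Moss\'e, Sha and Tan \cite{mst} extended the coding argument to implicants and obtained $m(n,k) \le n \cdot 3^{(1 - \Omega(1/k))n}$. For $k = 3$, applying Lemma \ref{ppzl} to each possible set of fixed variables gives $m(n,3) \le (1 + 2^{2/3})^n < 2.588^n$. We know of no earlier bound on $m(n,3)$ below $2^n$.

Related problems have been studied for monotone formulas and for solutions of minimum weight. Eppstein \cite{epp} and Byskov \cite{bys} refined the Moon--Moser theorem according to the size of the independent sets. Prime implicants of monotone $k$-$\cnf$s are minimal transversals of hypergraphs, and their number is bounded in \cite{lt, ccgk}. A $k$-$\cnf$ with no solution of Hamming weight less than $t$ has at most $k^t$ solutions of weight $t$, which is sharp for $t \le n/k$ (see \cite{gkp}). For $k = 3$ and $t = n/2$ the sharp bound $6^{n/4}$ was recently proved in \cite{maj}. The extremal formulas in these sharp results are monotone. In our problem negated variables will be essential.

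We need a few definitions before stating our results. A set of literals is {\it consistent} if it contains no literal $\ell$ together with its negation $\ol{\ell}$. A $k$-$\cnf$ over a set $X$ of variables is a set of {\it clauses}, each a consistent set of at most $k$ literals. An {\it implicant} is a consistent set $T$ of literals that meets every clause. It is {\it prime} if no proper subset is an implicant. Equivalently, every $\ell \in T$ has a {\it critical clause}, that is, a clause $C$ with $C \cap T = \{\ell\}$. A variable is {\it free} in $T$ if neither of its literals belongs to $T$. We write $m(n,k,t)$ for the largest number of prime implicants with at most $t$ literals in a $k$-$\cnf$ on $n$ variables.

We start with a construction. Put $h(s) = k^2 - 2k + s$.

\begin{prp}\label{blocks}
Let $k \le s_i \le 2k$ for $1 \le i \le r$. There is a $k$-$\cnf$ on $s_1 + \dots + s_r$ variables with exactly $\prod_i h(s_i)$ prime implicants, each having $2r$ literals.
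\end{prp}

\begin{proof}
On $s$ variables take two clauses of size $k$ that share $2k - s$ variables, with opposite signs on each shared variable. A prime implicant is a consistent choice of one literal from each clause, and there are $k^2 - (2k - s) = h(s)$ such choices. Now take the conjunction of $r$ such blocks on disjoint sets of variables.
\end{proof}

Our first result says that these formulas are optimal in the whole range where they exist.

\begin{thm}\label{exact}
Let $k \ge 3$ and let $t$ be a positive even integer with $t \le 2n/k$. Write $\min(n, kt) = s_1 + \dots + s_{t/2}$ with integers $s_i$ that differ by at most one. Then
$$m(n,k,t) = \prod_{i=1}^{t/2} (k^2 - 2k + s_i).$$
\end{thm}

For $t \le n/k$ this is the familiar value $k^t$, so the new range is $n/k < t \le 2n/k$. For $k = 3$ and $3 \mid n$ it ends with $m(n,3,2n/3) = 6^{n/3}$. This value is attained by disjoint {\it not-all-equal} constraints $(x \vee y \vee z) \wedge (\ol{x} \vee \ol{y} \vee \ol{z})$. The same formula is extremal for an inequality that involves prime implicants of all lengths.

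\begin{thm}\label{weighted}
Every 3-$\cnf$ on $n$ variables satisfies
$$\sum_{T} (4/3)^{n - |T|} \le 2^n,$$
where $T$ ranges over its prime implicants. When $3 \mid n$, equality holds for $n/3$ disjoint not-all-equal constraints.
\end{thm}

In particular a 3-$\cnf$ never has more prime implicants than assignments. This fails for $k \ge 5$: the statement that between two and four of six variables are true is a 5-$\cnf$ with 90 prime implicants. Our last result shows that for $k = 3$ there are in fact exponentially fewer. It is proved with a decoding procedure that treats isolated solutions and other prime implicants in the same way.

\begin{thm}\label{total}
$6^{\lfloor n/3 \rfloor} \le m(n,3) \le 1.888^n$.
\end{thm}

The two bases differ by less than four percent. We believe that $6^{1/3}$ is the true one, but we do not prove this.

\section{Proof of Theorem \ref{exact}}\label{sec-exact}

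The lower bound is Proposition \ref{blocks}. For the upper bound we first treat formulas in which no literal is repeated, and then reduce the general case to this one. The first step uses the random determinant of Godsil and Gutman \cite{gg}. Call a literal {\it pure} if its negation does not occur in the formula.

\begin{lm}\label{det}
Suppose that every clause of $F$ has exactly $k$ literals and that no literal occurs in two clauses. Let $e(C)$ be the number of literals of $C$ that are not pure. Then $F$ has at most $\prod_{C \in F} \sqrt{k^2 - e(C)}$ prime implicants.
\end{lm}

\begin{proof}
The prime implicants are the consistent choices of one literal from each clause. Form a loopless multigraph on the clauses, with one edge for each variable $x$ that occurs with both signs, joining the clause containing $x$ to the clause containing $\ol{x}$. The clause $C$ has degree $e(C)$. The edges on which a choice is inconsistent form a matching. By inclusion and exclusion the number of prime implicants is therefore
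\begin{equation}\label{match}
\sum_{M \text{ a matching}} (-1)^{|M|} k^{|F| - 2|M|}.
\end{equation}

Give the edges independent uniform signs $\varepsilon_x = \pm 1$. Starting from the zero matrix indexed by clauses, for each edge with $x \in C$ and $\ol{x} \in C'$ add $\mathrm{i}\varepsilon_x$ to the entry $(C,C')$ and $-\mathrm{i}\varepsilon_x$ to the entry $(C',C)$. Call the resulting Hermitian matrix $A$. In the expansion of $\det(kI + A)$, a permutation with a cycle of length at least three has expected contribution zero. A transposition $(C\,C')$ contributes the factor $-|A_{CC'}|^2$, whose expectation is minus the number of edges between $C$ and $C'$. Hence (\ref{match}) equals $\E \det(kI + A)$.

The absolute values in each row of $A$ sum to at most $k$, so $k^2 I - A^2$ is positive semidefinite. Also $kI - A$ is the transpose of $kI + A$. Hadamard's inequality gives
$$\det(kI + A)^2 = \det(k^2 I - A^2) \le \prod_C f_C^2, \qquad f_C = \Big(k^2 - \sum_{C'} |A_{CC'}|^2\Big)^{1/2}.$$
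Each sign affects at most two of the functions $f_C$. Applying the Cauchy--Schwarz inequality to one sign at a time (this is a case of Finner's inequality \cite{fin}), we get $\E \prod_C f_C \le \prod_C (\E f_C^2)^{1/2}$. Finally $\E f_C^2 = k^2 - e(C)$.
\end{proof}

Fix $a, b \in (0,1]$. For a formula $F$ over $X$, give a prime implicant $T$ the {\it weight} $a^{|T|} b^{|X| - |T|}$, and let $W(F)$ be the total weight of the prime implicants.

Let $P$ be a consistent set of literals and $Z$ a set of literals disjoint from it. We obtain $F[P;Z]$ by removing the clauses that meet $P$, erasing from the other clauses the literals in $Z$ and the negations of the literals in $P$, and removing the variables of $P$ from $X$. We omit braces, and we omit $Z$ when it is empty. If a prime implicant $T$ of $F$ contains $P$ and avoids $Z$, then $T \setminus P$ is a prime implicant of $F[P;Z]$, since the critical clauses of its literals are not removed. So we have the following rule.

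\begin{quote}
The prime implicants of $F$ that contain $P$ and avoid $Z$ have total weight at most $a^{|P|} W(F[P;Z])$. Each variable of $F[P;Z]$ that occurs in no clause can be dropped, and contributes a factor $b$.
\end{quote}

Call a clause {\it short} if it has at most $k-1$ literals. We carry stronger bounds through the induction for formulas with short clauses. This device goes back to Monien and Speckenmeyer \cite{ms}, and it is used for counting in \cite{ccgk, maj}.

\begin{lm}\label{ind}
Let $k \ge 3$ and $a,b,c,d \in (0,1]$. Suppose that the following hold, with $(L,M)$ ranging over the two pairs $(1,c)$ and $(c,d)$:
\begin{align}
& (k-2)a \le d \le c, \tag{C1}\\
& ia + (k-1-i)^2 a^2 \le d && (1 \le i \le k-2), \tag{C2}\\
& j a b^{j-1} L + (k-1-j) a b^j M \le M && (0 \le j \le k-1), \tag{C3}\\
& iaL + (k-1-i)(k-i)a^2 \le M && (2 \le i \le k-2), \tag{C4}\\
& ac + d \le 1, \qquad a + bd \le 1, \tag{C5}\\
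& (k^2 - j) a^2 b^{2k-2-j} \le 1 && (0 \le j \le k). \tag{C6}
\end{align}
Then every $k$-$\cnf$ $F$ has $W(F) \le 1$. If $F$ has a short clause then $W(F) \le c$, and if it has two distinct short clauses then $W(F) \le d$.
\end{lm}

\begin{proof}
We use induction on $|X| + \sum_{C \in F} |C|$. If $F$ has a clause with $j$ literals, then every prime implicant contains one of them, and so $W(F) \le ja$. The same is true of all smaller formulas. By (C1), a clause with at most $k-2$ literals gives $W(F) \le d$, so we may assume that every clause has $k-1$ or $k$ literals.

Deleting a clause that contains another clause now changes neither the prime implicants nor the short clauses. Dropping a variable that does not occur cannot decrease $W$. Hence we may also assume that no clause contains another and that every variable occurs.

\medskip\noindent{\it Case 1: two short clauses have a literal in common.}
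Suppose that they have $i$ common literals, so $1 \le i \le k-2$. A prime implicant contains one of these, or else it contains one of the other $k-1-i$ literals of each clause. Thus $W(F) \le d$ by (C2).

\medskip\noindent{\it Case 2: there is a short clause $C$, and no two short clauses have a literal in common.}
Let $(L,M) = (1,c)$ if $C$ is the only short clause, and let $(L,M) = (c,d)$ if there is another one, $C'$. We must show that $W(F) \le M$.

Consider $G = F[\ell;Z]$ with $\ell \in C$ and $Z \subseteq C \setminus \{\ell\}$, after dropping the variables that do not occur. Then $W(G) \le L$, because $C'$, if it exists, does not contain $\ell$. We claim that
\begin{equation}\label{gain}
W(G) \le M \quad \text{if some clause $E \not\ni \ell$ of $F$ loses a literal in $G$.}
\end{equation}
This is clear when $M = c$, and also when $G$ has a clause with at most $k-2$ literals. In the remaining case $C'$ is unchanged, and $E$ had $k$ literals and has lost one. As $C' \not\subseteq E$, they give two distinct short clauses of $G$, which proves (\ref{gain}). Note that (\ref{gain}) applies whenever $\ell$ is not pure.

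Suppose first that no literal of $C$ occurs in another clause, and that $j$ literals of $C$ are pure. Every prime implicant contains exactly one literal $\ell$ of $C$, so we may take $Z = C \setminus \{\ell\}$. The variables of the pure literals in $Z$ no longer occur. A pure $\ell$ therefore contributes at most $ab^{j-1}L$, and any other $\ell$ at most $ab^jM$. The sum is at most $M$ by (C3).

Otherwise $C$ has $i \ge 1$ literals in common with some clause $E$ of size $k$, and $i \le k-2$ because $C \not\subseteq E$. Let $i \ge 2$. A prime implicant contains a literal of $C \cap E$, or else a literal of $C \setminus E$ and a literal of $E \setminus C$. So $W(F) \le M$ by (C4).

Now let $C \cap E = \{p\}$. A prime implicant that avoids $p$ contains one of the other $k-2$ literals $\ell$ of $C$, and (\ref{gain}) applies to $F[\ell;p]$. If $p$ is pure we get $W(F) \le aL + (k-2)abM$. If it is not, we get $W(F) \le aM + (k-2)aM$. These are the cases $j = 1$ and $j = 0$ of (C3).

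\medskip\noindent{\it Case 3: there is no short clause.}
Suppose that a literal $p$ occurs in two clauses. Then $F[\emptyset;p]$ has two distinct short clauses. Splitting the prime implicants according to whether they contain $p$, we get $W(F) \le a + bd$ if $p$ is pure and $W(F) \le ac + d$ otherwise. Both are at most 1 by (C5).

If there is no such literal, then Lemma \ref{det} applies. Every prime implicant has $|F|$ literals, and $|X| = \sum_C (k - e(C)/2)$. By (C6),
$$W(F)^2 \le \prod_{C \in F} (k^2 - e(C))\, a^2 b^{2k - 2 - e(C)} \le 1.$$
This includes the formula with no clauses, and completes the induction.
\end{proof}

We next choose the weights so that two consecutive block sizes are tight.

\begin{lm}\label{param}
Let $k \ge 3$ and $k \le s \le 2k-1$. Put $N = h(s)$, $b = N/(N+1)$ and $a = (N b^{s-2})^{-1/2}$. Then $a \le b$, we have $h(\sigma) a^2 b^{\sigma - 2} = 1$ for $\sigma \in \{s, s+1\}$, and there are $c$ and $d$ for which {\rm (C1)--(C6)} hold.
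\end{lm}

\begin{proof}
Over the positive integers $y$, the sequence $y b^y$ increases up to $y = N$, takes the same value at $N+1$, and then decreases. Hence
\begin{equation}\label{unimodal}
h(\sigma) a^2 b^{\sigma - 2} \le 1 \quad \text{for all integers } \sigma \ge 1,
\end{equation}
with equality at $s$ and $s+1$. Taking $\sigma = 2k - j$ gives (C6). Put $u = (k-1)a$. Taking $\sigma = 2$ gives $u^2 + a^2 \le 1$, and so
\begin{equation}\label{ubound}
u \le 1 - a^2/2.
\end{equation}
In particular $a \le 1/(k-1) \le 1/2 \le b$.

For (C3) it is enough that
\begin{equation}\label{ratio}
L/M \le kb/(k-1).
\end{equation}
Indeed, the left side of (C3) divided by $M$ is then at most $ab^j((k-1)^2 + j)/(k-1)$. This increases with $j$ on $0 \le j \le k-1$, since $(k-1)^2 + j \le k^2 - k \le N$. At $j = k-1$ it equals $kab^{k-1}$, which is at most 1 by (\ref{unimodal}) with $\sigma = 2k$.

\medskip\noindent{\it The case $k = 3$.}
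The pair $(a,b)$ is one of $(\frac{\sqrt{7}}{6}, \frac67)$, $(\frac{8}{7\sqrt{7}}, \frac78)$ and $(\frac{27}{64}, \frac89)$, so $a < 0.441$. Take $c = 0.78$ and $d = 0.64$. Then $a + a^2 < d$, which gives (C1) and (C2). Both $1/c$ and $c/d$ are less than $9/7 \le 3b/2$, which gives (\ref{ratio}). Condition (C4) is empty. For (C5) we have $ac + d < 0.985$ and $a + bd < 0.993$ for each of the three pairs.

\medskip\noindent{\it The case $k \ge 4$.}
Take $c = 1 - a/2$ and $d = 1 - a + a^2/2$. Condition (C1) follows from (\ref{ubound}). So does $3a + a^2/2 \le 1$, and in particular $a \le 1/3$. Since $d \ge c^2$ we have $c/d \le 1/c$. Thus (\ref{ratio}) follows from
$$\frac{k-1}{kb} \le 1 - \frac{k-1}{k^2} \le 1 - \frac{1}{2(k-1)} \le c,$$
where the first step uses $N \ge k^2 - k$.

The left sides of (C2) and (C4) are convex in $i$, so we check only the endpoints, using (\ref{ubound}). For (C2) they are
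$$a + (u-a)^2 \le 1 - a + a^2(a + a^2/4) \le d \quad\text{and}\quad u - a + a^2 \le d.$$
For (C4) with $(L,M) = (c,d)$ they are
\begin{align*}
2ac + (u-2a)(u-a) &\le 1 - a + \tfrac{a^2}{2}\big(3a + \tfrac{a^2}{2}\big) \le d,\\
(u-a)c + 2a^2 &\le d - \tfrac{a}{2}\big(1 - 3a - \tfrac{a^2}{2}\big) \le d.
\end{align*}
With $(L,M) = (1,c)$ the first value grows by $a^2$ and the second becomes $u - a + 2a^2$. Both are at most $d + a^2$, which is at most $c$ because $a \le 1/3$.

Finally $ac + d = 1$, while $a + bd \le 1$ is equivalent to $Na^2 + 2a \le 2$. For $k \ge 5$ this follows from $N \le k^2 - 1$ and $a \le 1/(k-1)$. For $k = 4$ and $N = 12, 13, 14, 15$, the value of $Na^2 + 2a$ is less than $1.80$, $1.87$, $1.94$, $1.99$ respectively.
\end{proof}

We can now finish the proof of Theorem \ref{exact}. Branching on one clause at a time gives $\sum_T k^{-|T|} \le 1$ for every $k$-$\cnf$. Hence $m(n,k,t) \le k^t$, which settles the case $n \ge kt$.

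If $kt/2 \le n < kt$, choose $s$ with $k \le s \le 2k-1$ such that every $s_i$ is $s$ or $s+1$, and take $a$ and $b$ from Lemma \ref{param}. As $a \le b$, each prime implicant with at most $t$ literals has weight at least
$$a^t b^{n-t} = \prod_{i=1}^{t/2} a^2 b^{s_i - 2} = \prod_{i=1}^{t/2} \frac{1}{h(s_i)}.$$
By Lemma \ref{ind} the total weight is at most 1, and the theorem follows.

\section{Proof of Theorem \ref{weighted}}

Let $k = 3$ and $(a,b,c,d) = (\frac12, \frac23, \frac34, \frac58)$. The inequality of the theorem says that $W(F) \le 1$. A not-all-equal constraint has $W = 6a^2b = 1$, which gives the case of equality.

Direct substitution shows that these numbers satisfy all conditions of Lemma \ref{ind} except (C2). That condition was used only in Case 1. We therefore run the same induction, under the same assumptions on $F$, and give a finer argument for this case. Let $\{p,q\}$ and $\{p,r\}$ be distinct clauses of $F$. We must show that $W(F) \le \frac58$.

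A prime implicant that avoids $p$ contains $q$ and $r$. If $r = \ol{q}$ this is impossible and $W(F) \le a$, so assume that $r \ne \ol{q}$. If $p$ is not pure, then $W(F) \le ac + a^2 = \frac58$. If $p$ is pure and $F[q,r;p]$ has a short clause, then $W(F) \le a + a^2bc = \frac58$.

We are left with the case where $p$ is pure and every clause containing $p$, $\ol{q}$ or $\ol{r}$ also contains $q$ or $r$. As no clause contains another, we obtain the following:
\begin{enumerate}
\item $p$ occurs only in $\{p,q\}$ and $\{p,r\}$;
\item every clause containing $\ol{q}$ contains $r$;
\item every clause containing $\ol{r}$ contains $q$.
\end{enumerate}
If neither $q$ nor $r$ occurs in a further clause, then the three variables occur nowhere else, and $W(F) \le ab^2 + a^2b < \frac58$. By symmetry we may thus assume that $q$ occurs in a further clause. That clause becomes short in $F[p;q]$. So the prime implicants that avoid $q$ have weight at most $ac$, and at most $abc$ if $q$ is pure.

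If $q$ is pure, note that $F[q]$ has the short clause $\{p,r\}$. Hence $W(F) \le abc + ac = \frac58$.

If $q$ is not pure, then some clause $E$ contains $\ol{q}$ and $r$. The prime implicants that contain both $q$ and $r$ avoid $p$ by item 1, so they have weight at most $a^2b$. Those that contain $q$ but not $r$ contain $p$. In $F[p,q;r]$ the variable of $r$ does not occur, by item 3, and $E$ is left with at most one literal. So these have weight at most $a^3b$. Altogether
$$W(F) \le ac + a^2b + a^3b = \tfrac38 + \tfrac16 + \tfrac1{12} = \tfrac58,$$
which completes the proof.

\section{Proof of Theorem \ref{total}}

The lower bound again comes from Proposition \ref{blocks}. For the upper bound we give a randomized procedure that outputs each prime implicant with probability at least $1.888^{-n}$. It is modelled on that of \cite{ppz}, but it orders the literals instead of the variables.

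The procedure maintains a set $R$ of {\it rejected} literals, initially empty. A literal is {\it forced} if it is the only literal outside $R$ in some clause. To {\it close} $R$ means to keep adding the negation of a forced literal, chosen by some fixed rule, for as long as this enlarges $R$.

\begin{quote}
{\it Decoding.} Close $R$. Then go through the $2n$ literals in a given order. If the current literal is not forced, add it to $R$ and close $R$. At the end output the literals outside $R$.
\end{quote}

Let $T$ be an implicant. While $R \cap T = \emptyset$, every forced literal belongs to $T$, so closing $R$ keeps it disjoint from $T$. It follows that the output is $T$ provided that every literal of $T$ is forced when its turn comes.

For orientation, suppose that the order begins with one random literal of each variable, the variables being in random order. An isolated solution $T$ is then output whenever, for each variable, either its literal outside $T$ comes first, or the variable comes last among those of a fixed critical clause. This recovers the usual proof of Lemma \ref{ppzl}. We use a different order: each literal $v$ receives an independent exponential time $\tau_v$ of rate 1, and the literals are taken by increasing time.

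Fix a 3-$\cnf$ and a prime implicant $T$. For each $\ell \in T$ fix a critical clause, and call its other literals the {\it witnesses} of $\ell$. If there are fewer than two, make up the number with new {\it dummy} witnesses, each with an independent exponential time of rate $5/2$. Let $U$ be the set of literals outside $T$.

Consider the following auxiliary process on $U$ and the dummies. An element $v$ is {\it struck} at time $\tau_v$, unless it has been struck earlier. In addition, as soon as both witnesses of some $\ell \in T$ are struck, so is $\ol{\ell}$. Let $D_v$ be the time at which $v$ is struck, and let $S_\ell$ be the time at which the later witness of $\ell$ is struck.

By induction on time, as long as $R \cap T = \emptyset$ every struck literal belongs to $R$. So the output is $T$ if $\tau_\ell > S_\ell$ for all $\ell \in T$. The times of the literals of $T$ are independent of the auxiliary process. Hence the probability $\pi(T)$ of the output $T$ satisfies
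\begin{equation}\label{prob}
\pi(T) \ge \E \exp\Big(-\sum_{\ell \in T} S_\ell\Big).
\end{equation}

We estimate this by a change of measure, as Scheder \cite{sch} did for the algorithm of \cite{ppsz}. Put $\kappa(r) = r \ln r - r + 1 \ge 0$.

\begin{lm}\label{tilt}
Choose a rate $r_v > 0$ for each $v \in U$. Let $\E_r$ denote expectation when the times $\tau_v$ have these rates, those of the dummies being unchanged. Then
$$-\ln \pi(T) \le \sum_{\ell \in T} \E_r S_\ell + \sum_{v \in U} \kappa(r_v)\, \E_r D_v.$$
\end{lm}

\begin{proof}
The auxiliary process is a finite continuous-time Markov chain. Its history is determined by which elements are struck at their own times, and when. Let $O$ be the set of those elements that lie in $U$. The density of a history under the original rates, divided by its density under the new rates, is
$$\prod_{v \in O} r_v^{-1} \cdot \exp\Big(\sum_{v \in U} (r_v - 1) D_v\Big).$$
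Inserting this ratio in (\ref{prob}) and applying Jensen's inequality, we get
$$-\ln \pi(T) \le \sum_{\ell \in T} \E_r S_\ell + \sum_{v \in U} \Big( {\Pr}_r[v \in O] \ln r_v - (r_v - 1)\, \E_r D_v \Big).$$
Until $v$ is struck, its own time arrives at rate $r_v$. Therefore $\Pr_r[v \in O] = r_v \E_r D_v$, and the lemma follows.
\end{proof}

We now choose the rates, and all probabilities below refer to them. Both literals of each free variable get rate $5/2$. For $\ell \in T$, let $w(\ell)$ be the number of literals of $T$ that have $\ol{\ell}$ as a witness. We give $\ol{\ell}$ rate 1 if $w(\ell) = 0$, rate $3/2$ if $w(\ell) = 1$, and rate $5/2$ if $w(\ell) \ge 2$. Thus every witness has rate $3/2$ or $5/2$. Let $j(\ell) \in \{0,1,2\}$ be the number of witnesses of $\ell$ that have rate $3/2$. Each literal of rate $3/2$ is a witness exactly once, so
\begin{equation}\label{balance}
\sum_{\ell \in T} \big( \mathbf{1}[w(\ell) = 1] - j(\ell) \big) = 0.
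\end{equation}

If $v$ is a dummy or a literal of a free variable, put $Y_v = \tau_v$. If $v = \ol{\ell}$ and $\ell \in T$ has witnesses $y$ and $z$, put $Y_v = \min(\tau_v, \max(\tau_y, \tau_z))$. In both cases $D_v \le Y_v$. Write $g_v(x) = \Pr[Y_v > x]$. In the first case $g_v$ is the function $g_*(x) = e^{-5x/2}$. In the second case $v$, $y$ and $z$ are distinct, because clauses are consistent, and so
\begin{equation}\label{surv}
g_v(x) = e^{-(r_v + r_y)x} + e^{-(r_v + r_z)x} - e^{-(r_v + r_y + r_z)x}.
\end{equation}
Define
$$\mu_v = \int_0^\infty g_v\,dx, \qquad \psi_v = \int_0^\infty \Big(g_v - 2 g_v g_* + \frac{g_v^2}{2}\Big) dx - \frac{1}{10}.$$
Then $\E_r D_v \le \mu_v$. When $g_v = g_*$ we have $\mu_v = 2/5$ and $\psi_v = 0$.

\begin{lm}\label{split}
If $\ell \in T$ has witnesses $y$ and $z$, then $\E_r S_\ell \le \frac35 + \psi_y + \psi_z$.
\end{lm}

\begin{proof}
Both $Y_y$ and $Y_z$ are increasing functions of the independent times. By Harris's inequality \cite{har}, the events $Y_y \le x$ and $Y_z \le x$ are positively correlated. Therefore
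$$\Pr[S_\ell > x] \le g_y + g_z - g_y g_z \le g_y + g_z + \frac{g_y^2 + g_z^2}{2} - 2g_*(g_y + g_z) + 2g_*^2,$$
where the second step is the inequality $(g_y + g_z - 2g_*)^2 \ge 0$. Now integrate, using $\int_0^\infty 2g_*^2\,dx = 2/5$.
\end{proof}

Combine Lemmas \ref{tilt} and \ref{split}, collect the terms that belong to each literal $\ol{\ell}$, and add $0.047$ times the left side of (\ref{balance}). This gives
$$-\ln \pi(T) \le \tfrac45 \kappa(\tfrac52)\,(n - |T|) + \sum_{\ell \in T} \big(\tfrac35 + \Delta_\ell\big),$$
where
$$\Delta_\ell = \kappa(r_{\ol{\ell}})\, \mu_{\ol{\ell}} + w(\ell)\, \psi_{\ol{\ell}} + 0.047 \big( \mathbf{1}[w(\ell) = 1] - j(\ell) \big).$$
If $w(\ell) = 0$ then $\Delta_\ell \le 0$, as $\kappa(1) = 0$. There are six other cases, and in each of them the integrals are read off from the three exponents in (\ref{surv}). The entries in the last three columns below are upper bounds. In the last three rows $\psi_{\ol{\ell}}$ is negative, so $\Delta_\ell$ is largest when $w(\ell) = 2$.

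\begin{center}
\begin{tabular}{cc|c|rrr}
$w(\ell)$ & $j(\ell)$ & exponents & $\kappa(r_{\ol{\ell}}) \mu_{\ol{\ell}}$ & $\psi_{\ol{\ell}}$ & $\Delta_\ell$ \\ \hline
$1$ & $0$ & $4,\ 4,\ 6.5$ & $0.03746$ & $-0.04902$ & $0.0355$ \\
$1$ & $1$ & $4,\ 3,\ 5.5$ & $0.04345$ & $-0.00857$ & $0.0349$ \\
$1$ & $2$ & $3,\ 3,\ 4.5$ & $0.04809$ & $0.02511$ & $0.0263$ \\
$\ge 2$ & $0$ & $5,\ 5,\ 7.5$ & $0.21087$ & $-0.09333$ & $0.0243$ \\
$\ge 2$ & $1$ & $5,\ 4,\ 6.5$ & $0.23418$ & $-0.07610$ & $0.0350$ \\
$\ge 2$ & $2$ & $4,\ 4,\ 5.5$ & $0.25160$ & $-0.06227$ & $0.0331$
\end{tabular}
\end{center}

Since $\frac45 \kappa(\frac52) < 0.6326$, every variable contributes at most $0.6355$. Hence $\pi(T) \ge e^{-0.6355 n} \ge 1.888^{-n}$. The probabilities of distinct outputs sum to at most 1, and Theorem \ref{total} follows.

\section{Concluding Remarks}

The decoding procedure runs in polynomial time, and so does the test of whether its output is a prime implicant. Hence $O(n \cdot 1.888^n)$ independent runs list all prime implicants of a 3-$\cnf$ with high probability.

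We conjecture that $m(n,3) = 6^{n/3}$ whenever $3 \mid n$. Theorem \ref{exact} gives this bound for the prime implicants with at most $2n/3$ literals, but not for the longer ones. The conjecture amounts to $W(F) \le 1$ for $a = b = 6^{-1/3}$. Our induction stops at $a = 1/2$, because beyond that point branching on a clause with two literals can increase the bound on the weight. We also do not know whether a 4-$\cnf$ on $n$ variables can have more than $2^n$ prime implicants.

\begin{thebibliography}{99}

\bibitem{chand} A. K. Chandra, G. Markowsky, On the number of prime implicants, Discrete Math. 24 (1978) 7--11.

\bibitem{tal} N. Talebanfard, On the structure and the number of prime implicants of 2-CNFs, arXiv:1408.2662.

\bibitem{mm} J. W. Moon, L. Moser, On cliques in graphs, Israel J. Math. 3 (1965) 23--28.

\bibitem{ppz} R. Paturi, P. Pudl\'ak, F. Zane, Satisfiability coding lemma, Chicago J. Theoret. Comput. Sci. (1999), Article 11.

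\bibitem{mst} M. Moss\'e, H. Sha, L.-Y. Tan, A generalization of the Satisfiability Coding Lemma and its applications, in: SAT 2022, LIPIcs 236, Article 9.

\bibitem{epp} D. Eppstein, Small maximal independent sets and faster exact graph coloring, J. Graph Algorithms Appl. 7 (2003) 131--140.

\bibitem{bys} J. M. Byskov, Enumerating maximal independent sets with applications to graph colouring, Oper. Res. Lett. 32 (2004) 547--556.

\bibitem{lt} Z. Lonc, M. Truszczy\'nski, On the number of minimal transversals in 3-uniform hypergraphs, Discrete Math. 308 (2008) 3668--3687.

\bibitem{ccgk} M. Cochefert, J.-F. Couturier, S. Gaspers, D. Kratsch, Faster algorithms to enumerate hypergraph transversals, arXiv:1510.05093.

\bibitem{gkp} M. Gurumukhani, M. K\"unnemann, R. Paturi, On extremal properties of $k$-CNF: capturing threshold functions, arXiv:2412.20493.

\bibitem{maj} M. Gurumukhani, D. Kleber, R. Paturi, C. Rosin, M. Saks, N. Talebanfard, The exact complexity of Majority in depth-three circuits with bottom fan-in three, arXiv:2601.04072.

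\bibitem{gg} C. D. Godsil, I. Gutman, On the matching polynomial of a graph, in: Algebraic Methods in Graph Theory (Szeged, 1978), North-Holland, 1981, pp. 241--249.

\bibitem{fin} H. Finner, A generalization of H\"older's inequality and some probability inequalities, Ann. Probab. 20 (1992) 1893--1901.

\bibitem{ms} B. Monien, E. Speckenmeyer, Solving satisfiability in less than $2^n$ steps, Discrete Appl. Math. 10 (1985) 287--295.

\bibitem{sch} D. Scheder, PPSZ is better than you think, in: FOCS 2021.

\bibitem{ppsz} R. Paturi, P. Pudl\'ak, M. E. Saks, F. Zane, An improved exponential-time algorithm for $k$-SAT, J. ACM 52 (2005) 337--364.

\bibitem{har} T. E. Harris, A lower bound for the critical probability in a certain percolation process, Proc. Cambridge Philos. Soc. 56 (1960) 13--20.

\end{thebibliography}

\end{document}
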